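# Hiding Reads from Other Readers of a Private Counter: A Threshold at ln 2 under Pure Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xiao, Reiter and Zhang mitigate storage side channels in `procfs` with a $d^*$-private mechanism whose error is polylogarithmic in the number $n$ of reads. That mechanism keeps state shared by all readers, and we observe that this state is itself a storage channel: one user's answers reveal whether another user has read the field. We determine how far this channel can be closed under pure privacy.

Require that one hidden read change the joint distribution of all other answers by a factor of at most $e^{\eta}$. For $(d^*,\epsilon)$-private mechanisms that see only the values read, with $\epsilon\le1$ and $\eta>0$ fixed, the optimal root-mean-square error is $\Theta(n/\epsilon)$ if $\eta<\ln 2$ and $\Theta(\log^{3/2}n/\epsilon)$ if $\eta\ge\ln 2$. If the mechanism can consult a clock with $T\ge n$ time slots, the optimal error below the threshold is $\Theta((\log^{3/2}n+\min\{n,\log T\})/\epsilon)$. The mechanism that attains $\ln 2$ advances its read counter by random strides with Catalan-number probabilities.

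**Categories and Subject Descriptors:** D.4.6 [**Operating Systems**]: Security and Protection

**General Terms:** Security, Theory

**Keywords:** Side channels; differential privacy; analyst privacy; lower bounds

## 1. INTRODUCTION

A defense against side channels is a computation with state of its own, and that state can leak. In this paper we study such a leak in `dpprocfs`, the design of Xiao, Reiter and Zhang [17] for protecting the resource statistics that an operating system reports.

Their design adds noise to each protected kernel field so as to achieve $d^*$-privacy. The noise comes from a binary tree indexed by a counter of how often the field has been read. The error after $n$ reads is then $O(\log^{3/2}n/\epsilon)$, no matter how long the system has run or how closely the reads are spaced.

Xiao et al. note that sharing this state lets one user degrade the accuracy seen by others, while keeping a copy per user weakens the guarantee under collusion [17, Secs. 5.1 and 7]. Sharing has a further consequence, outside their threat model. The noise reveals the position of the counter, and hence the reads of other users. A process can learn, for instance, that a monitor has inspected it.

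We ask how well any accurate $d^*$-private mechanism can hide a read. Call a mechanism *$\eta$-read-private* if adding one read changes the joint distribution of the other answers by a factor of at most $e^\eta$ in either direction. One might expect every constant $\eta>0$ to be available at a constant-factor cost in error, as every constant $\epsilon$ is. Instead there is a threshold.

All of the following results concern pure privacy and fixed read schedules.

- We prove that for each fixed $\eta<\ln2$, every $(d^*,\epsilon)$-private, $\eta$-read-private mechanism with $\epsilon\le 1$ has error $\Omega(\min\{n,\log T\}/\epsilon)$ on $n$ reads among $T$ time slots. For mechanisms without a clock, the model of [17], this is $\Omega(n/\epsilon)$. That is the error of adding independent noise to every answer.
- We construct an online mechanism without a clock that is $(\ln2)$-read-private and has error $O(\log^{3/2}n/\epsilon)$. For $\epsilon\le1$ this order is optimal even without read privacy [14].
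- We match the dependence on $T$ below the threshold. This gives the order of the optimal error for every fixed $\eta>0$, all $\epsilon\le1$, and all large $n\le T$.
- We find the corresponding threshold for evidence of several hidden reads. If $g_1,\dots,g_r$ of them fall in $r$ different gaps between visible reads, the critical likelihood ratio is $\prod_j(1+g_j)$. One mechanism attains it for all such patterns at once.

Sec. 2 reviews earlier work and Sec. 3 fixes notation. The lower bound is in Sec. 4, the mechanisms are in Sec. 5, and Sec. 6 combines them. Sec. 7 discusses limitations and Sec. 8 concludes. Proofs are collected in App. A.

## 2. RELATED WORK

Private counting under continual observation originates with Dwork et al. [9] and Chan et al. [6]. Xiao et al. [17] showed that the mechanism of Chan et al. is $d^*$-private. Its error was recently proved optimal, by Bairaktari, Dahl and Larsen [2] for maximum error and by Harrison and Leeman [14] for both maximum and squared error. These works protect only the data.

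Closest to our question is *analyst privacy*. Dwork, Naor and Vadhan [11] introduced it and showed that a private mechanism must keep state in order to answer many general counting queries. Cohen et al. [7] recently extended their argument to a continual-release problem. Read privacy is the pure form of the one-query-to-many-analyst privacy of Hsu, Roth and Ullman [15], with a different analyst making each read. Their mechanisms handle general linear queries under approximate privacy. To our knowledge, neither a threshold in the analyst-privacy parameter nor the optimal error for counters under this notion was known.

Andersson et al. [1] use randomized buckets to hide the insertion of a data item that shifts the rest of a stream. Their mechanisms satisfy approximate privacy, and the hidden object is an input rather than a read.

Several of our tools have precedents.

- Binary search underlies the lower bound of Bun, Steinke and Ullman [4] for adaptively chosen threshold queries. Cohen et al. [8] prove an $\Omega(\min\{n,\log T\})$ bound for online counters, where $n$ counts events rather than reads. Our bound holds even when the data and the schedule are known in advance, and it fails at $\eta=\ln2$.
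- Carlen et al. [5] showed that integrable solutions of $f\ge f*f$ have mass at most $1/2$ and are given by Catalan series. Our stride distribution is, up to a factor of 2, the discrete extremal solution.
- Our mechanism with a clock uses the private partitioning of Dwork et al. [10]. It also uses the familiar idea of making an approximate guarantee pure by mixing in a widely spread distribution with small probability (e.g., [16]).

## 3. BACKGROUND

### 3.1 $d^*$-Privacy

Time is divided into slots $1,\dots,T$, where $T=\infty$ is allowed. A *trace* $x$ gives the integer value $x[t]$ of a field in each slot, with $x[0]=0$. The metric of [17] is
$$d^*(x,x')=\sum_{t\ge1}\big|(x[t]-x[t-1])-(x'[t]-x'[t-1])\big|.$$

A *schedule* is a set $S$ of at most $n$ slots in which the field is read. A mechanism returns random answers $A(x,S)\in\mathbb R^S$. Its *error* is
$$\sup_{x,\;S,\;t\in S}\Big(\mathbb E\big(A(x,S)_t-x[t]\big)^2\Big)^{1/2}.$$

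Write $\mathcal L(X)$ for the distribution of $X$. Inequalities between distributions are required to hold on every event. The mechanism is *$(d^*,\epsilon)$-private* if, for all $x,x',S$,
$$\mathcal L(A(x,S))\le e^{\epsilon d^*(x,x')}\,\mathcal L(A(x',S)).$$

A mechanism is *online* if it answers each read without seeing later values or reads. It is *clockless* if it sees only the sequence of values read, as in [17]. Restricting two traces to the slots read cannot increase their distance. A clockless mechanism that is private in the sense of [17] is therefore private in our sense, with $T=\infty$.

Our mechanisms add a noise term $Z_i$ to the $i$-th value read, where the sequence $Z$ does not depend on $x$. Let $\mathbf 1_{\ge j}$ be the sequence that is 0 before position $j$ and 1 from there on. Call $Z$ *$\epsilon$-smooth* if
$$\mathcal L(Z+s\mathbf 1_{\ge j})\le e^{\epsilon|s|}\mathcal L(Z)\qquad\text{for all } j \text{ and all real } s.$$
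Applying this to $-s$ and translating gives $\mathcal L(Z+s\mathbf 1_{\ge j})\ge e^{-\epsilon|s|}\mathcal L(Z)$ as well.

The values read from $x$ and $x'$ differ by $\sum_js_j\mathbf 1_{\ge j}$ with $\sum_j|s_j|\le d^*(x,x')$. Hence $\epsilon$-smooth noise gives $(d^*,\epsilon)$-privacy. Smoothness is preserved by taking a fixed subsequence, by taking mixtures, and by adding an independent sequence.

### 3.2 The Tree Mechanism

Let $D(i)$ be the largest power of two dividing $i$. Put $G(1)=0$, put $G(i)=i/2$ if $i=D(i)\ge2$, and put $G(i)=i-D(i)$ otherwise. The *tree noise with parameter $\epsilon$* is
$$Y_0=0,\qquad Y_i=Y_{G(i)}+r_i .$$
The $r_i$ are independent Laplace variables, of scale $1/\epsilon$ if $i=D(i)$ and $\lfloor\log_2i\rfloor/\epsilon$ otherwise. The mechanism of [17] adds $Y_i$ to the $i$-th value read.

**PROPOSITION 1** ([6, 17]). *$Y$ is $2\epsilon$-smooth, and $\mathbb E\,Y_i^2=O(\log^3(i+1)/\epsilon^2)$.*

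We use the following case of the theorem of Harrison and Leeman.

**PROPOSITION 2** ([14, Thm. 1]). *There are constants $c,n_0>0$ such that, for $n\ge n_0$, every 1-differentially private mechanism for the $n$ prefix sums of a string in $\{0,1\}^n$ has expected squared error at least $c\log^3n$ on some prefix of some input.*

## 4. LIMITS OF READ PRIVACY

### 4.1 Threat Model

The adversary controls every reader but one, and may know the trace. It sees its own answers and tries to decide whether one further read took place. We write $y|_S$ for the restriction of a vector of answers $y$ to the slots in $S$.

A mechanism is *$\eta$-read-private* if, for every trace $x$ and every schedule $S\cup\{t\}$ with $t\notin S$,
$$e^{-\eta}\mathcal L(A(x,S))\;\le\;\mathcal L\big(A(x,S\cup\{t\})|_S\big)\;\le\;e^{\eta}\mathcal L(A(x,S)).\tag{1}$$
The upper inequality limits the evidence that the read occurred. The lower one limits the evidence that it did not.

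Independent $\mathsf{Lap}(n/\epsilon)$ noise on each of $n$ reads is $\epsilon$-smooth and 0-read-private. Its error, $\sqrt2\,n/\epsilon$, is our baseline.

### 4.2 A Storage Channel in the Tree Mechanism

The difference between consecutive tree noise terms reveals the parity of the counter.

**PROPOSITION 3.** *Suppose a field stays constant and is released by the mechanism of Sec. 3.2. With $4m+1$ consecutive reads, an adversary can decide whether zero reads or one read preceded its own, with error probability at most $e^{-m/60}$.*

### 4.3 The Lower Bound

Let $h(\beta)=-\beta\ln\beta-(1-\beta)\ln(1-\beta)$.

**PROPOSITION 4.** *Let $A$ be a $(d^*,\epsilon)$-private mechanism, not necessarily online, that satisfies the upper inequality of Eqn. 1 on the all-zero trace. Let $k=\min\{n,\lfloor\log_2T\rfloor\}$. For every $\beta\in(0,1/2)$, the error of $A$ is at least*
$$\frac{\sqrt\beta}{2}\left(\frac{k\,(\ln2-\eta-h(\beta))}{\epsilon}-1\right).$$

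The constant $\ln 2$ arises as follows. Privacy and accuracy force an idle field to appear to jump by $J$ with probability at least about $e^{-\epsilon J}$, in any gap between reads. A further read splits the gap in two, and the apparent jump must lie in one of the halves. Read privacy allows the two halves together only $e^\eta$ times the probability of the original gap. If $e^\eta<2$, repeatedly splitting the less likely half makes this probability exponentially small, so $J$ must be large.

## 5. DESIGN OF READ-PRIVATE MECHANISMS

### 5.1 Design Overview

Suppose each read advances the counter by an independent random stride instead of by 1. A hidden read then replaces one stride by the sum of two. We want that sum to take each value with at most twice the probability of a single stride. We also want the counter to grow only polynomially, since the error depends on its logarithm.

Both properties hold for
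$$a_m=\frac1{2m-1}\binom{2m}{m}4^{-m},\qquad m\ge1,$$
the probability that a simple random walk first returns to the origin at step $2m$. Its generating function is $\Phi(z)=1-\sqrt{1-z}$, and
$$\Phi(z)^2=2\Phi(z)-z.\tag{2}$$
Thus two strides sum to any given $m\ge2$ with probability exactly $2a_m$. After $i$ reads the counter is typically of order $i^2$.

### 5.2 Random Strides

Let $\sigma_1,\sigma_2,\dots$ be independent with distribution $(a_m)$, and let $\tau_i=\sigma_1+\dots+\sigma_i$. For a sequence $Z$, let $\mathrm{del}_jZ$ be $Z$ with its $j$-th entry removed. This is the noise that the adversary sees when the $j$-th read is hidden.

**PROPOSITION 5.** *Let $W$ be an $\epsilon$-smooth sequence, independent of the strides, with $\mathbb E\,W_i^2=O(\log^3(i+1)/\epsilon^2)$. Put $Z_i=W_{\tau_i}$.*

1. *$Z$ is $\epsilon$-smooth, and $\mathbb E\,Z_i^2=O(\log^3(i+1)/\epsilon^2)$.*
2. *$\mathcal L(\mathrm{del}_jZ)\le2\,\mathcal L(Z)$ for all $j$.*
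3. *If $\mathcal L(\mathrm{del}_jW)\ge\frac34\mathcal L(W)$ for all $j$, then $\mathcal L(\mathrm{del}_jZ)\ge\frac12\mathcal L(Z)$ for all $j$.*

Parts 1 and 2 apply directly to tree noise. Changing only the counter update in the mechanism of [17] therefore ensures that the adversary's odds in favor of a given hidden read can at most double.

### 5.3 Hiding the Absence of a Read

To obtain the lower inequality of Eqn. 1, we modify the tree noise so that part 3 applies. Let $b=4/\epsilon$, and define a *local sequence*
$$L_l=N_l+\sum_{u\le l}(\gamma_u-\gamma'_u).$$
Here $N_l\sim\mathsf{Lap}(16b)$, the $\gamma_u$ and $\gamma'_u$ are Gamma variables of shape $1/16$ and scale $b$, and all are independent.

Next, divide the indices $1,2,\dots$ into random consecutive groups. Let $c_1,c_2,\dots$ be independent bits, each equal to 1 with probability $1/8$. Index $i$ belongs to group $\kappa_i=1+c_1+\dots+c_i$, and $\rho_i\ge 1$ denotes its position within that group.

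Take tree noise $Y$ with parameter $\epsilon/4$ and independent copies $L^{(1)},L^{(2)},\dots$ of $L$. Set
$$W_i=Y_{\kappa_i}+L^{(\kappa_i)}_{\rho_i}.$$

**PROPOSITION 6.** *This $W$ satisfies all hypotheses of Prop. 5, including that of part 3. Adding $W_{\tau_i}$ to the $i$-th value read therefore gives an online, clockless mechanism that is $(d^*,\epsilon)$-private and $(\ln2)$-read-private. It needs no bound on the number of reads, and its error on the $i$-th read is $O(\log^{3/2}(i+1)/\epsilon)$.*

### 5.4 Using a Clock

Below $\ln2$, Prop. 4 leaves room to improve on the baseline only when $\log T$ is small compared with $n$. The next result gives that improvement.

**PROPOSITION 7.** *Fix $\eta\in(0,\ln2)$. For all $\epsilon>0$ and $2\le n\le T<\infty$, there is an online mechanism, using a clock and knowing $T$, that is $(d^*,\epsilon)$-private and $\eta$-read-private and has error $O((\log^{3/2}n+\log T)/\epsilon)$. The implied constant depends only on $\eta$.*

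The mechanism privately cuts time into blocks that each contain $O(\log T)$ reads with high probability, and it applies tree noise across blocks. Within a block it adds a random walk that takes one step per read. A hidden read contributes one extra step. If that step is small, it is masked by independent noise of scale $O(\log T/\epsilon)$. If it is large, it is masked by heavy-tailed noise attached to time slots rather than to reads.

## 6. OPTIMALITY

### 6.1 One Hidden Read

Combining the bounds gives our main result.

**PROPOSITION 8.** *Fix $\eta>0$. Let $0<\epsilon\le1$ and $n_0\le n\le T\le\infty$, where $n_0$ is an absolute constant. The optimal error of a $(d^*,\epsilon)$-private, $\eta$-read-private mechanism is*
$$
\begin{cases}
\Theta\big(\log^{3/2}n\,/\,\epsilon\big)&\text{if }\eta\ge\ln2,\\[4pt]
\Theta\big((\log^{3/2}n+\min\{n,\log T\})\,/\,\epsilon\big)&\text{if }\eta<\ln2,
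\end{cases}
$$
*with constants depending only on $\eta$. This holds whether or not the mechanism must be online. For clockless mechanisms the two cases are $\Theta(\log^{3/2}n/\epsilon)$ and $\Theta(n/\epsilon)$.*

### 6.2 Several Hidden Reads

A *gap* of a schedule $S$ is a maximal run of slots outside $S$. A set $H$ of hidden reads, disjoint from $S$, has *shape* $(g_1,\dots,g_r)$ if it meets exactly $r$ gaps and has $g_1,\dots,g_r$ elements in them, in time order. Consider the requirement
$$\mathcal L\big(A(x,S\cup H)|_S\big)\le\Gamma\,\mathcal L(A(x,S))\tag{3}$$
for all $x$ and all schedules $S\cup H$ in which $H$ has a given shape.

**PROPOSITION 9.**

1. *For every shape, the mechanism of Prop. 6 satisfies Eqn. 3 with $\Gamma=\prod_j(1+g_j)$.*
2. *For every shape and every $\Gamma<\prod_j(1+g_j)$, there are constants $c,k_0>0$ with the following property. If $\min\{n,\log T\}\ge k_0$, then every $(d^*,\epsilon)$-private mechanism satisfying Eqn. 3 has error at least $c\min\{n,\log T\}/\epsilon-1$.*

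In particular, the evidence for a burst of $g$ consecutive hidden reads is limited to a factor $g+1$. Iterating Eqn. 1 would give only $2^g$.

## 7. DISCUSSION

**Size of the separation.** For mechanisms with a clock, the two cases of Prop. 8 differ in order only when $\log T$ grows faster than $\log^{3/2}n$. The result says that below $\ln2$, an error bound sublinear in $n$ must depend on the number of time slots. We have not optimized constants or implemented the mechanisms.

**Approximate read privacy.** Suppose the upper inequality of Eqn. 1 is relaxed by an additive $\delta$. The recurrence in the proof of Prop. 4 becomes $q'\le\zeta q+\delta$, so that $q\le\zeta^k+\delta/(1-\zeta)$ after $k$ rounds when $\zeta<1$. For fixed $\eta<\ln2$ and $\epsilon\le1$, stopping while $\zeta^k\ge\delta$ gives error $\Omega(\min\{n,\log T,\log(1/\delta)\}/\epsilon)$ once this minimum is large. We do not claim a matching upper bound in this setting.

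**Invariants.** `dpprocfs` adjusts noised values to restore invariants such as monotonicity. An adjustment that uses an answer given to another user can reopen the channel. Read privacy is preserved if each user's answers are adjusted using only that user's answers and public information.

**Open cases.** Prop. 8 treats $\eta$ as a positive constant. It does not determine the error at $\eta=0$, or when $\eta$ approaches 0 or $\ln2$ as $n$ grows.

## 8. CONCLUSION

Under pure privacy, a clockless $d^*$-private counter with sublinear error must let its readers learn about one another. The evidence for a hidden read cannot be limited to any fixed factor below 2. A factor of exactly 2 is achievable, and it costs only a constant factor in error.

## APPENDIX

## A. PROOFS

**Proof of Prop. 1.** We repeat the known argument because we need real shifts. Adding $s\mathbf 1_{\ge j}$ to $Y$ adds $s$ to $r_i$ exactly when $G(i)<j\le i$. One such $i$ is a power of two. Any others lie in the interval $(2^k,2^{k+1})$ that contains $j$ and have distinct values of $D(i)<2^k$. So there are at most $k$ of them, each with scale $k/\epsilon$. The joint density of the affected $r_i$ thus changes by a factor of at most $e^{2\epsilon|s|}$.

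For the variance, let $k=\lfloor\log_2i\rfloor$. Then $Y_i$ is a sum of $k+1$ independent terms of scale $1/\epsilon$ and at most $k$ of scale $k/\epsilon$. □

**Proof of Prop. 3.** Let $y_1,\dots,y_{4m+1}$ be the adversary's answers, and let $i\in\{5,9,\dots,4m+1\}$. Then $G(i)=G(i+1)=i-1$, and $r_i$ and $r_{i+1}$ have the same scale $b_i$.

With no earlier read, $y_i-y_{i-1}=r_i$. With one earlier read, $y_i-y_{i-1}=r_{i+1}-r_i$. The $m$ events $|y_i-y_{i-1}|>b_i$ are independent. Each has probability $1/e$ in the first case and $3/(2e)$ in the second. The adversary compares their frequency with $5/(4e)$. By Hoeffding's inequality, it errs with probability at most $e^{-m/(8e^2)}\le e^{-m/60}$. □

**Proof of Prop. 4.** Let $\alpha<\infty$ be the error of $A$. Put
$$\lambda=\frac{\beta}{1-\beta}<1,\qquad J=\Big\lfloor\frac{2\alpha}{\sqrt\beta}\Big\rfloor+1,\qquad \zeta=\frac{e^\eta(1+\lambda)}2 .$$
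Let $x^p$ be the trace that is 0 before slot $p$ and $J$ from slot $p$ on.

Let $S$ be a schedule and $I$ an interval of slots. Call $(S,I)$ *settled* if, for each $t\in S$, the value $x^p[t]$ is the same for all $p\in I$. Call an answer at $t$ *wrong* if its distance from this value is at least $J/2$. Let $v_{S,I}(y)$ be the number of wrong answers in $y\in\mathbb R^S$. Using the answers on the all-zero trace, define
$$q(S,I)=\mathbb E\,\lambda^{v_{S,I}(A(0,S))}.$$

Start with $S=\emptyset$ and $I=\{1,\dots,2^k\}$, so that $q=1$. Given a settled pair with $|I|\ge2$, split $I$ into its left half $I_0$ and its right half $I_1$, and let $t=\max I_0$. Then $x^p[t]=J$ for $p\in I_0$ and $x^p[t]=0$ for $p\in I_1$. Hence $t\notin S$. With $S'=S\cup\{t\}$, both $(S',I_0)$ and $(S',I_1)$ are settled.

Any answer at $t$ is wrong for at least one of the two halves. Therefore
$$q(S',I_0)+q(S',I_1)\le(1+\lambda)\,\mathbb E\,\lambda^{v_{S,I}(A(0,S')|_S)}\le(1+\lambda)e^\eta\,q(S,I),$$
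where the last step uses Eqn. 1. Keep the half with the smaller value $q'$, so that $q'\le\zeta q$. After $k$ rounds we have $|S|=k$, $I=\{p\}$ and $q(S,I)\le\zeta^k$. These choices are deterministic, so $S$ is a fixed schedule.

On the trace $x^p$, Markov's inequality shows that each answer is wrong with probability at most $4\alpha^2/J^2\le\beta$. Jensen's inequality and $d^*(0,x^p)=J$ then give
$$\lambda^{\beta k}\le\mathbb E\,\lambda^{v_{S,I}(A(x^p,S))}\le e^{\epsilon J}q(S,I)\le e^{\epsilon J}\zeta^k.$$
Since $\ln(1+\lambda)-\beta\ln\lambda=h(\beta)$, this says that $\epsilon J\ge k(\ln2-\eta-h(\beta))$. The claim follows from $J\le2\alpha/\sqrt\beta+1$. □

**Proof of Prop. 5.** *Part 1.* $Z$ is a mixture of subsequences of $W$, so it is $\epsilon$-smooth. For $u\ge1$, put $z=1-1/u$. When $\tau_i\ge u$ we have $1-z^{\tau_i}\ge1-1/e>1/2$. Hence
$$\mathbb P(\tau_i\ge u)\le2\big(1-\Phi(z)^i\big)\le2i\big(1-\Phi(z)\big)=2i/\sqrt u.$$
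So $\mathbb P(\ln\tau_i\ge2\ln i+y)\le2e^{-y/2}$ for $y\ge0$. It follows that $\mathbb E\log^3(\tau_i+1)=O(\log^3(i+1))$, which gives the bound on $\mathbb E\,Z_i^2$.

*Part 2.* Let $P_m$ be the distribution of $Z$ conditioned on $\sigma_j=m$, so that $\mathcal L(Z)=\sum_ma_mP_m$. The sequence $\mathrm{del}_jZ$ samples $W$ with strides $\sigma_1,\dots,\sigma_{j-1},\sigma_j+\sigma_{j+1},\sigma_{j+2},\dots$. By Eqn. 2,
$$\mathcal L(\mathrm{del}_jZ)=\sum_m(a*a)_mP_m=2\mathcal L(Z)-P_1.\tag{4}$$

*Part 3.* Fix all strides except the $j$-th, and put $\tau_0=0$. Sampling $W$ with $\sigma_j=m+1$ is the same as sampling $\mathrm{del}_{\tau_{j-1}+1}W$ with $\sigma_j=m$. The hypothesis thus gives $P_{m+1}\ge\frac34P_m$. Therefore
$$\mathcal L(Z)\ge\sum_ma_m\big(\tfrac34\big)^{m-1}P_1=\tfrac43\,\Phi\big(\tfrac34\big)P_1=\tfrac23P_1.$$
Substituting $P_1\le\frac32\mathcal L(Z)$ into Eqn. 4 completes the proof. □

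**Proof of Prop. 6.** *The local sequence is $(2/b)$-smooth.* Fix $j$ and $s>0$. The sum $\Sigma=\gamma_j+\dots+\gamma_{j+15}$ is exponential with mean $b$. By the standard Gamma–Dirichlet independence, $\Sigma$ is independent of the vector of proportions $\pi_l=(\gamma_j+\dots+\gamma_l)/\Sigma$, $j\le l\le j+14$.

Condition on these proportions and on all other variables except $\Sigma$ and $N_j,\dots,N_{j+14}$. Adding $s\mathbf 1_{\ge j}$ to $L$ is then the same as adding $s$ to $\Sigma$ and adding $s(1-\pi_l)$ to each of these $N_l$. The density of $\Sigma+s$ is at most $e^{s/b}$ times that of $\Sigma$. Each of the 15 Laplace shifts contributes a factor of at most $e^{s/(16b)}$. The product is at most $e^{2s/b}$. For $s<0$, use the $\gamma'_u$ in place of the $\gamma_u$.

*Deleting an entry of $L$.* The sequence $\mathrm{del}_jL$ has the distribution of $L+(\gamma-\gamma')\mathbf 1_{\ge j}$, where $\gamma$ and $\gamma'$ are fresh Gamma variables of the same kind. By smoothness,
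$$\mathcal L(\mathrm{del}_jL)\ge\mathbb E\big[e^{-2(\gamma+\gamma')/b}\big]\,\mathcal L(L)=3^{-1/8}\mathcal L(L).\tag{5}$$

*$W$ is $\epsilon$-smooth.* Condition on the bits $c_i$. Adding $s\mathbf 1_{\ge j}$ to $W$ is achieved by shifting $L^{(\kappa_j)}$ from position $\rho_j$ on and shifting $Y$ from position $\kappa_j+1$ on. These two sequences are independent, and each is $(\epsilon/2)$-smooth.

*Second moment.* We have $\kappa_i\le i+1$, $\mathbb E\rho_i\le8$ and $\mathbb E\,L_l^2=512b^2+lb^2/8$. With Prop. 1, these give $\mathbb E\,W_i^2=O(\log^3(i+1)/\epsilon^2)$.

*Deleting an entry of $W$.* With probability $7/8$ we have $c_j=0$. The remaining bits $(c_i)_{i\ne j}$ are independent of this event and have the distribution of the original bit sequence. Fix them. On the event $c_j=0$, the sequence $\mathrm{del}_jW$ is what the construction produces from the remaining bits, except that $L^{(\kappa_j)}$ is replaced by $\mathrm{del}_{\rho_j}L^{(\kappa_j)}$. Applying Eqn. 5 and averaging over the bits gives
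$$\mathcal L(\mathrm{del}_jW)\ge\tfrac78\cdot3^{-1/8}\,\mathcal L(W)\ge\tfrac34\mathcal L(W),$$
because $(7/6)^8>3$. The claims about the mechanism now follow from Prop. 5. □

**Proof of Prop. 7.** We construct 2-smooth noise with second moment $O(\log^3n+\log^2T)$. Multiplying it by $2/\epsilon$ gives the result, since scaling does not affect read privacy. Put $M=\lceil8/\eta\rceil$ and $\theta=1/(4M)$. Below, $C$ and $c$ denote positive constants that depend only on $\eta$ and may change from line to line.

*Step 1: two densities.* For $t>0$, the symmetric normal inverse Gaussian density is
$$f_t(z)=\frac{\theta t}{\pi}e^{\theta t}\,\chi\big(\sqrt{t^2+z^2}\big),\qquad\chi(r)=\frac{K_1(\theta r)}{r},$$
where $K_\nu$ is the modified Bessel function of the second kind. These densities satisfy $f_s*f_t=f_{s+t}$ [3]. The standard relations $(K_1(y)/y)'=-K_2(y)/y$, $K_2(y)=K_0(y)+2K_1(y)/y$ and $K_0\le K_1\le K_2$ give
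$$\theta\le-(\ln\chi)'(r)\le\theta+2/r.$$
For $f=f_4$ this implies:

- (a) $\ln f$ is 1-Lipschitz;
- (b) $f(z)\le Ce^{-\theta|z|}$;
- (c) $e^{-2/M}\le f^{*(M+1)}/f^{*M}\le e^{2/M}$.

To check (c), raise $t$ from $4M$ to $4M+4$. The prefactor grows by the factor $(1+1/M)e^{1/M}$. The argument of $\chi$ is at least $4M$ and grows by at most 4, so $\chi$ shrinks by a factor between 1 and $e^{3/M}$.

The second density is $w(z)=\frac32(1+|z|)^{-4}$, which has variance 1. It satisfies
$$w*w\le32w\qquad\text{and}\qquad w(z-y)\ge(1+|y|)^{-4}w(z).\tag{6}$$
The first inequality holds because one of $|y|$ and $|z-y|$ is at least $|z|/2$. The second follows from the triangle inequality.

*Step 2: noise within a block.* Consider a block of slots that begins after slot $t_0$ and has reads at $t_1<t_2<\cdots$. Its $l$-th read receives
$$\Lambda_l=(\xi_1+\dots+\xi_l)+N_l+\sum_{t_0<u\le t_l}Q_u.$$
All variables here are independent. Each $\xi_i$ has density $f$. Each $N_l$ is $\mathsf{Lap}(B)$, where $B=C_0\ln T$ for a large constant $C_0$ chosen below. Each $Q_u$ is drawn from $w$ with probability $1/T$ and is 0 otherwise.

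By (a), $\Lambda$ is 1-smooth. By (b), $\mathbb E\Lambda_l^2\le C(l+B^2)$. We claim that a hidden read in the block changes the distribution of the visible $\Lambda_l$ by a factor within $e^{\pm4/M}$.

The only effect of the hidden read is to add a fresh step $\xi_0$ to the step of the next visible read, if there is one. Append $M$ fictitious visible reads in $M$ extra slots. It suffices to prove the claim for this longer sequence, since the extra entries can be discarded afterwards.

Renumber the first $M$ visible reads after the hidden one as $1,\dots,M$. Let $R_l$ be the sum of the $Q_u$ over the slots after the previous visible read (or after $t_0$), up to and including that of read $l$. The $R_l$ are independent, and each has between 1 and $T$ terms.

Condition on everything except $\xi_0,\dots,\xi_M$, $N_1,\dots,N_{M-1}$ and $R=(R_1,\dots,R_M)$. Without the hidden read, the visible noise is a fixed function of $X+R$, where
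$$X=(\xi_1,\dots,\xi_M)+(N_1,\;N_2-N_1,\;\dots,\;N_{M-1}-N_{M-2},\;-N_{M-1}).$$
With the hidden read, it is the same function with $\xi_1$ replaced by $\xi_0+\xi_1$ in $X$. Index the two cases by their number of steps, $m\in\{M,M+1\}$. Let $\varphi_m$ be the density of $X$ and $p_m$ the density of $X+R$. We must compare $p_M$ with $p_{M+1}$.

*Step 3: comparing $\varphi_M$ and $\varphi_{M+1}$.* For $z\in\mathbb R^M$ put $s_l=z_1+\dots+z_l$. Let $U_l$ be the sum of the steps up to $\xi_l$, including $\xi_0$ if present. Let $V$ be the sum of the absolute values of all $m$ steps. With $\ell$ the density of $\mathsf{Lap}(B)$,
$$\varphi_m(z)=f^{*m}(s_M)\;\mathbb E\Big[\prod_{l<M}\ell(s_l-U_l)\;\Big|\;U_M=s_M\Big].\tag{7}$$
Since $|U_l|\le V$, the product lies within a factor $e^{\pm MV/B}$ of $\prod_{l<M}\ell(s_l)$.

By (b), the joint density of the steps is at most $Ce^{-\theta V}$. Integrating over steps that sum to $s$, and using $V\ge|s|$, gives
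$$f^{*m}(s)\,\mathbb E\big[e^{\theta V/2}\mid U_M=s\big]\le Ce^{-\theta|s|/4}.\tag{8}$$
By (a), $\ln f^{*m}$ is 1-Lipschitz, so $f^{*m}(s)\ge ce^{-|s|}$. The conditional expectation in Eqn. 8 is therefore at most $Ce^{|s|}$.

Take $C_0$ large enough that $B\ge2M/\theta$. Jensen's inequality gives
$$\mathbb E\big[e^{MV/B}\mid U_M=s\big]\le\big(Ce^{|s|}\big)^{2M/(\theta B)},$$
and it bounds $\mathbb E[e^{-MV/B}\mid U_M=s]$ below by the reciprocal. Together with (c) and Eqn. 7, this yields a constant $C_1$, independent of $C_0$, such that
$$\Big|\ln\frac{\varphi_{M+1}(z)}{\varphi_M(z)}\Big|\le\frac2M+\frac{C_1(1+|s_M|)}{B}.$$

Let $F=\{z:|s_M|>B/(2MC_1)\}$, and take $C_0$ large enough that $B\ge2MC_1$. Outside $F$, the two densities are within a factor $e^{\pm3/M}$ of each other.

On $F$, Eqns. 7 and 8 give
$$\varphi_m(z)\le Ce^{-\theta|s_M|/4}\prod_{l<M}\ell(s_l)\le Ce^{-cB}\exp\Big(-\sum_{l\le M}\frac{|s_l|}B\Big)\le Ce^{-cB}B^{4M}\,\mathbf w(z),\tag{9}$$
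where $\mathbf w(z)=\prod_lw(z_l)$. The second step uses the definition of $F$ and $\theta/8\ge1/B$. The third uses $\sum_l|z_l|\le2\sum_l|s_l|$ and $e^{-|y|/(2B)}\le CB^4w(y)$.

*Step 4: absorbing $F$.* Let $\mu=\mathcal L(R)$. By Eqn. 6, $w*\mathcal L(Q_u)\le(1+31/T)w$. Hence $\mathbf w*\mu\le e^{31M}\mathbf w$, and Eqn. 9 gives
$$(\varphi_m\mathbf 1_F)*\mu\le Ce^{-cB}B^{4M}\,\mathbf w .$$

In the other direction, with probability at least $1/(eT)$ the first term of $R_l$ is drawn from $w$ and its other terms vanish. So $\mu$ dominates the measure with density $(eT)^{-M}\mathbf w$. By Markov's inequality, all coordinates of $X$ are at most $CB$ in absolute value with probability at least $1/2$. The second part of Eqn. 6 then gives, for both values of $m$,
$$p_m\ge c\,T^{-M}B^{-4M}\,\mathbf w.$$

Combining the two bounds,
$$(\varphi_m\mathbf 1_F)*\mu\le C\,T^MB^{8M}e^{-cB}\min\{p_M,p_{M+1}\},$$
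with $C$ and $c$ independent of $C_0$. Since $B=C_0\ln T$ and $T\ge2$, a large enough $C_0$ makes the coefficient at most $1/M$. Splitting $\varphi_{M+1}$ into its parts outside and on $F$ gives
$$p_{M+1}\le\big(e^{3/M}+1/M\big)p_M\le e^{4/M}p_M .$$
The same holds with the two cases exchanged. This proves the claim of Step 2.

*Step 5: choosing the blocks.* We partition time as in [10]. Put $\Delta=(80/\eta)\ln T$. At the start of each block, draw a threshold $\Delta+\mathsf{Lap}(4/\eta)$. At the end of each slot, close the block if its number of reads so far, plus fresh $\mathsf{Lap}(8/\eta)$ noise, reaches the threshold.

This is the AboveThreshold algorithm on queries of sensitivity 1, so its stopping time is $(\eta/2)$-differentially private with respect to one read [12, Thm. 3.23]. The probability of a given partition is a product over its blocks, and a hidden read affects only one factor. It therefore changes that probability by a factor within $e^{\pm\eta/2}$.

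The $l$-th read in the $k$-th block receives noise $Y_k+\Lambda_l^{(k)}$. Here $Y$ is tree noise with parameter $1/2$, and the blocks use independent instances of Step 2. All of this can be computed online.

Given the partition, a shift of the noise from some read in block $k$ onward is achieved by shifting $\Lambda^{(k)}$ from that read on and $Y$ from position $k+1$ on. So the noise is 2-smooth. Given the partition, a hidden read affects only one $\Lambda^{(k)}$. So the mechanism is read-private with parameter $\eta/2+4/M\le\eta$.

Except with probability $2T^{-4}$, all of the at most $2T$ Laplace variables used in the partition are smaller than $\Delta/2$ in absolute value. In that case every closed block contains a read, and no block contains more than $2\Delta+1$ reads. Every read then has $k\le n$ and $l\le2\Delta+1$, so its conditional second moment is $O(\log^3n+\log^2T)$. For any other partition the conditional second moment is $O(T)$, which contributes $O(T^{-3})$. □

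**Proof of Prop. 8.** For $\eta\ge\ln2$, the upper bound is Prop. 6. For $\eta<\ln2$, use the better of the baseline of Sec. 4.1 and, when $T<\infty$, Prop. 7. The baseline and the mechanism of Prop. 6 are clockless.

For the lower bounds, let $A$ have error $\alpha$, and put $m=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Given a string in $\{0,1\}^n$, let $x$ be $m$ times its sequence of prefix sums, held constant after slot $n$. Changing one bit moves $x$ by $m$ in the metric $d^*$. So $A(x,\{1,\dots,n\})/m$ is 1-differentially private, and Prop. 2 gives $\alpha=\Omega(\log^{3/2}n/\epsilon)$.

If $\eta<\ln2$, choose $\beta$ with $h(\beta)\le(\ln2-\eta)/2$. Prop. 4 gives $\alpha+1=\Omega(\min\{n,\log T\}/\epsilon)$. The additive 1 can be dropped because $\alpha=\Omega(1)$ by the previous bound. For clockless mechanisms, apply these bounds with $T=\infty$. □

**Proof of Prop. 9.** *Part 1.* For $m\ge k$, the sum of $k$ strides equals $m$ with probability
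$$a^{*k}_m=\frac{k}{2m-k}\binom{2m-k}{m}2^{k-2m}.$$
This is the probability that the $k$-th return of a simple random walk occurs at step $2m$ [13, Ch. III.7]. For $1\le k<m$,
$$\frac{a^{*(k+1)}_m/(k+1)}{a^{*k}_m/k}=\frac{2(m-k)}{2m-k-1}\le1.$$
Hence $a^{*k}\le k\,a$. The $g_j$ hidden reads in a gap replace the stride of the next visible read, if any, by a sum of $1+g_j$ strides. Different gaps affect independent strides, so the factors multiply.

*Part 2.* We extend the proof of Prop. 4. Let $g=\sum_jg_j$. Choose $\lambda\in(0,1)$ and then $\beta\in(0,1)$ so that
$$\zeta:=\Gamma\prod_j\frac{1+g_j\lambda}{1+g_j}<1\qquad\text{and}\qquad\lambda^{2g\beta}\ge\sqrt\zeta.$$
Let $\alpha$ be the error, and put $J=\lfloor2\alpha/\sqrt\beta\rfloor+1$. Let $k$ be the largest integer with $r+kg\le n$ and $r((1+g)^k+1)\le T$. For large enough $k_0$ we have $k\ge1$ and $k=\Omega(\min\{n,\log T\})$.

Lay out disjoint intervals $I_1,\dots,I_r$ of lengths $(1+g_j)^k$ in time order, each followed by one separator slot. Initially $S$ consists of the $r$ separators. For $p\in I_1\times\dots\times I_r$, let
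$$x^p[t]=J\cdot|\{j:p_j\le t\}|.$$
Define settled pairs, wrong answers and $q$ as before, with the product of the intervals in place of $I$. The initial pair is settled and has $q\le1$.

In each round, split every $I_j$ into $1+g_j$ equal parts. Let $H$ consist of the last slots of the first $g_j$ parts of each $I_j$. Because the pair is settled, $S$ contains no slot of $I_j$ except possibly the last. The separators keep different intervals in different gaps. So $H$ has the required shape.

The $1+g_j$ choices of a part of $I_j$ prescribe distinct vectors of multiples of $J$ on $H\cap I_j$. These vectors do not depend on the choices made in the other intervals. For any answers, at most one of the choices leaves no answer in $H\cap I_j$ wrong. By Eqn. 3, the new values of $q$, summed over all $\prod_j(1+g_j)$ combinations of choices, are therefore at most $\Gamma\prod_j(1+g_j\lambda)$ times the old value. Some combination has $q'\le\zeta q$. Keep it, and add $H$ to $S$.

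After $k$ rounds a single $p$ remains, $|S|=r+kg\le2kg$, and $d^*(0,x^p)=rJ$. As in the proof of Prop. 4,
$$\zeta^{k/2}\le\lambda^{\beta|S|}\le e^{\epsilon rJ}\zeta^k.$$
Thus $J\ge k\ln(1/\zeta)/(2r\epsilon)$, and the claim follows from $\alpha\ge\sqrt\beta\,(J-1)/2$. □
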